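# Full-Sample Clipped Covariance Estimation with a Cross-Fitted Directional Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a radially clipped covariance estimator depends on its clipping level. He and Yan (2026) select this level from a grid. Under a finite fourth moment, they bound the resulting error by the best value of a trace-based surrogate plus a remainder at least of order $\operatorname{tr}(\Sigma)/\sqrt n$. We give two data-driven rules that compete with the true operator-norm loss, over all clipping levels, for every distribution with a finite second moment. The first is within a factor $3+\varepsilon$ of the best level in hindsight, up to a remainder that involves only one-dimensional marginals. The second has risk within a universal factor of the best fixed level, with no remainder. It therefore attains the effective-rank rate without knowing any distributional parameter. We also prove that no rule can lower the hindsight factor below $(3+\sqrt5)/2$, and that the rule of He and Yan can lose a factor $\sqrt{d/\log d}$.

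## 1 Introduction

The question in this paper is how well a sample can choose its own clipping level. For a squared radius $t\ge0$, put
$$
X_i(t):=\min\{\|Z_i\|_2^2,t\}\,\theta_i\theta_i^\top,\qquad
\hat\Sigma(t):=\frac1n\sum_{i=1}^nX_i(t),\qquad
L(t):=\|\hat\Sigma(t)-\Sigma\|,
$$
where $\theta_i:=Z_i/\|Z_i\|_2$, and $\theta_i:=0$ if $Z_i=0$. A small $t$ discards covariance mass, while a large $t$ lets a few observations dominate. The loss $L$ is unobserved, and we want to come close to its minimum.

The quantile tail-energy surrogate (QTES) of He and Yan [9] selects among cross-fitted clipped estimators $\hat\Sigma^{\rm raw}(\gamma)$ indexed by a geometric grid $\mathcal G$. Their main theorem states that, with probability at least $1-\delta$,
$$
\|\hat\Sigma^{\rm raw}(\hat\gamma_{\rm QTES})-\Sigma\|\le\min_{\gamma\in\mathcal G}O(\gamma)+2\Delta_n,\qquad
\Delta_n\asymp\sqrt{\frac{\mathbb E\|Z\|_2^4\,\log(\log n/\delta)}{n}}. \tag{1}
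$$
Here $O(\gamma)$ is an upper confidence bound on the loss: a matrix Bernstein radius plus the trace of the bias. The remainder alone exceeds the effective-rank rate by a factor $\sqrt{r(\Sigma)}$. He and Yan leave open whether a fully data-driven rule can close this gap, and whether one radius can be selected and applied on the full sample.

We answer both questions using two properties of the path $t\mapsto\hat\Sigma(t)$. It is increasing in the semidefinite order, so a direction that detects an increment on a training fold also detects it on the full sample. It is also concave, so $O(\log n)$ directions detect all increments of a given size. Held-out data then only have to estimate a few scalar variances.

**Related work and the remaining gap.** Minsker and Wei [15] tune the same clipped family by Lepski's method. Their rule needs an interval known to contain $\sigma_0=\|\mathbb E\|Z\|_2^2ZZ^\top\|^{1/2}$, and it matches an upper bound of order $\sigma_0\sqrt{\log(d/\delta)/n}$. Ke et al. [11] propose a data-driven calibration equation. Direct robust estimators attain the effective-rank rate under bounded kurtosis [1, 16], improving on [14], but they optimize over the whole sphere and no efficient implementation is given. The guarantees in [1, 14, 15, 16] are in terms of moments and make no comparison with the actual error of the best clipping level. The oracle inequalities for cross-validated covariance estimators in [2, 4] concern Frobenius-type losses.

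Several of our tools are classical. Minimum-distance selection with factor 3 is due to Yatracos [21]; see also [6]. Tests whose tolerance grows with distance appear in Birgé [3]. Medians of means of quadratic forms are used in [14]. Our second rule uses a Goldenshluger–Lepski comparison [8]. The lower bound combines a sparse mixture [10] with moment matching [12, 20]. What we add is the construction of the directions, the comparison of validation errors with the oracle risk, and the examples.

**Contributions.**

- We replace $\min_\gamma O(\gamma)$ in (1) by $(3+\varepsilon)\min_tL(t)$ and drop the fourth-moment assumption. Under bounded kurtosis the remainder shrinks by a factor of order $r(\Sigma)$ (Theorem 3).
- We prove a risk oracle inequality with no remainder, valid for every distribution (Theorem 5). Effective-rank rates follow (Corollary 6).
- We show that the gap in (1) belongs to QTES itself (Proposition 7), and that the optimal hindsight constant lies between $2.618$ and $3$ (Theorem 8).

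**Data model.** The observations $Z_1,\dots,Z_n$ are independent copies of a centered vector $Z\sim P$ in $\mathbb R^d$, and $\Sigma=\mathbb EZZ^\top$. The only standing assumption is $\mathbb E\|Z\|_2^2<\infty$. Appendix D treats an unknown mean.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $r(A):=\operatorname{tr}(A)/\|A\|$. For a random variable, $\|Y\|_{L_p}:=(\mathbb E|Y|^p)^{1/p}$. Let $\kappa_a$ be the least constant such that $\|\langle Z,v\rangle\|_{L_a}\le\kappa_a\|\langle Z,v\rangle\|_{L_2}$ for all $v$. The constant $C$ and the constants in $\lesssim$ are universal unless stated otherwise. Put $T:=\max_i\|Z_i\|_2^2$; the path is constant on $[T,\infty)$.

## 2 Method and Main Results

Section 2.1 chooses directions on the training folds, and Section 2.2 validates them on held-out data. Section 2.3 states the oracle inequalities. Section 2.4 converts them into rates.

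### 2.1 Cross-fitted probes

Fix an integer $K\ge2$ and $\eta\in(0,1/4]$. Set $q:=1+\eta$ and $j_{\max}:=\lceil\log_qn\rceil$. Partition the indices, independently of the data, into folds $I_1,\dots,I_K$ of size at least $\lfloor n/K\rfloor$. The training fold $J_k$ is the complement of $I_k$. For $s\le t$ define
$$
D(s,t):=\hat\Sigma(t)-\hat\Sigma(s),\qquad
D_k(s,t):=\frac1n\sum_{i\in J_k}\big(X_i(t)-X_i(s)\big).
$$

Take a fold $k$, a width $h\in q^{\mathbb Z}$ and an integer $0\le j\le j_{\max}$, and put $\lambda:=q^{-j}h$. If $\|D_k(0,h)\|\ge\lambda$, let $s'$ be the largest number with $\|D_k(s',s'+h)\|\ge\lambda$. It exists because this norm is continuous in $s'$ and vanishes for $s'\ge T$. Let $v$ be a leading unit eigenvector of $D_k(s',s'+h)$, chosen by a fixed measurable rule.

We call $(k,v,\lambda)$ a *probe* of scale $\lambda$. The probes of fold $k$ depend only on the observations in $J_k$. Each fold has at most $j_{\max}+1$ probes of any given scale.

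**Lemma 1 (Probes detect every increment).** *The following hold for every sample and all $0\le s<t$.*

*(a) If $D_k(s,t)\ne0$, some probe of fold $k$, determined by $s$, $t$ and the observations in $J_k$, satisfies*
$$q^{-2}\|D_k(s,t)\|\le\lambda\le v^\top D_k(s,t)v.$$

*(b) If $D(s,t)\neq0$, some probe satisfies*
$$\frac{K-1}{Kq^2}\|D(s,t)\|\le\lambda\le v^\top D(s,t)v.$$

Because the lemma is deterministic, it applies to levels $s$ and $t$ that depend on all the data.

### 2.2 Directional score

Fix an odd integer $m\ge3$ satisfying the block-feasibility condition $n\ge Km$. In each $I_k$ fix $m$ disjoint blocks of size $b:=\lfloor n/(Km)\rfloor$. Let $\hat\mu_k(v)$ be the median of the $m$ block means of $\langle Z_i,v\rangle^2$. The score of a symmetric matrix $A$ is
$$
\hat S(A):=\sup_{(k,v,\lambda)}\Big[\min\big\{\lambda,\ |v^\top Av-\hat\mu_k(v)|-\eta\lambda\big\}\Big]_+ . \tag{2}
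$$
The supremum runs over all probes and is zero if there are none. The cap $\lambda$ limits the influence of small probes, and the discount $\eta\lambda$ makes the errors of large probes summable. No prior range of scales is therefore needed.

The accuracy of the score is governed by the one-dimensional quantities
$$
\omega:=\sup_{\|v\|_2=1}\mathbb E\Big|\frac1b\sum_{i=1}^b\langle Z_i,v\rangle^2-v^\top\Sigma v\Big|,\qquad
\sigma^2:=\sup_{\|v\|_2=1}\operatorname{Var}\big(\langle Z,v\rangle^2\big).
$$
We always have $\omega\le\min\{2\|\Sigma\|,\sigma/\sqrt b\}$, where $\sigma$ may be infinite.

**Theorem 2 (Uniform calibration).** *Let $\delta\in(0,1)$, and let $m$ be the least odd integer with*
$$
m\ge2\log\frac{2K(j_{\max}+1)}{\eta^2\delta}. \tag{3}
$$
*If $n\ge Km$, then with probability at least $1-\delta$, for all symmetric $A$,*
$$\hat S(A)\le\|A-\Sigma\|+11\omega.$$

### 2.3 Main result

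Let $\hat t$ be the smallest minimizer of the continuous function $t\mapsto\hat S(\hat\Sigma(t))$.

**Theorem 3 (Oracle inequality in hindsight).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Take $\eta=\varepsilon/16$, $K=1+\lceil1/\eta\rceil$ and $m$ as in (3), and assume $n\ge Km$. For every $d$ and $P$, with probability at least $1-\delta$,*
$$
\|\hat\Sigma(\hat t)-\Sigma\|\le(3+\varepsilon)\min_{t\ge0}\|\hat\Sigma(t)-\Sigma\|+33\,\omega. \tag{4}
$$
*Moreover,*
$$\omega\le C\sigma\sqrt{\frac{\log\big(\log n/(\varepsilon\delta)\big)}{\varepsilon n}}.$$

The benchmark in (4) sees both $\Sigma$ and the sample before choosing its level. The leading constant is larger than in (1), but it multiplies the realized loss, and Theorem 8 shows that it cannot be 1. For the remainder, compare $\sigma\le\kappa_4^2\|\Sigma\|$ with $(\mathbb E\|Z\|_2^4)^{1/2}\ge r(\Sigma)\|\Sigma\|$.

The score also applies to the candidates of [9]. For $n$ divisible by 4 and two equal folds, these are
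$$\hat\Sigma^{\rm raw}(\gamma)=\frac1n\sum_{k=1}^2\sum_{i\in I_k}X_i(\tau_k(\gamma)^2),$$
where $\tau_k(\gamma)$ is the $(\lfloor\gamma n/2\rfloor+1)$-th largest norm in $J_k$.

**Corollary 4 (Selection on the QTES grid).** *Use these folds, $\eta=1/20$ and $m$ as in (3), with $n\ge2m$. Let $\hat\gamma$ minimize $\hat S(\hat\Sigma^{\rm raw}(\gamma))$ over $\mathcal G$. With probability at least $1-\delta$,*
$$\|\hat\Sigma^{\rm raw}(\hat\gamma)-\Sigma\|\le6\min_{\gamma\in\mathcal G}\|\hat\Sigma^{\rm raw}(\gamma)-\Sigma\|+55\,\omega.$$

Against the best *fixed* level, the remainder can be removed. Keep only the half of (2) that detects overshoot, and add a comparison with larger levels:
$$
\hat U(t):=\sup_{(k,v,\lambda)}\Big[\min\big\{\lambda,\ v^\top\hat\Sigma(t)v-\hat\mu_k(v)-\eta\lambda\big\}\Big]_+,
$$
$$
\tilde S(t):=\max\Big\{\hat U(t),\ \sup_{u\ge t}\Big(\tfrac1{13}\|D(t,u)\|-\hat U(u)\Big)\Big\}.
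$$
The function $\tilde S$ is continuous, and it is constant on $[T,\infty)$. Let $\tilde t$ be its smallest minimizer.

**Theorem 5 (Oracle inequality without remainder).** *Let $p\ge1$ and $n\ge12p$. Take $K=2$, $\eta=1/4$, and let $m$ be the least odd integer with $m\ge4p$. For every $d$ and $P$,*
$$
\big(\mathbb E\|\hat\Sigma(\tilde t)-\Sigma\|^p\big)^{1/p}\le C\inf_{t\ge0}\big(\mathbb E\|\hat\Sigma(t)-\Sigma\|^p\big)^{1/p}. \tag{5}
$$
*The constant $C$ does not depend on $p$, $n$, $d$ or $P$.*

By Markov's inequality, the error exceeds $e$ times the right side of (5) with probability at most $e^{-p}$.

**Algorithm 1 (Directional selection).**

1. Form the folds and blocks.
2. Compute the probes on each training fold.
3. Compute $\hat\mu_k(v)$ for each probe on its held-out fold.
4. Return $\hat\Sigma(\hat t)$ for (4), or $\hat\Sigma(\tilde t)$ for (5).

For a numerical tolerance $\zeta\le T$, dropping the probes with $\lambda<\zeta$ changes either score by at most $\zeta$. At most $K(j_{\max}+1)(1+\log_q(T/\zeta))$ probes remain, and each is located by bisection on a monotone leading eigenvalue. Each score is the maximum of a nondecreasing and a nonincreasing function of $t$, so it too is minimized by bisection. The inner supremum in $\tilde S$ is attained at $t$, at some $\|Z_i\|_2^2$, or at a breakpoint of the piecewise linear $\hat U$, since its argument is convex between these points.

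### 2.4 Relation to optimal rates

Theorem 5 passes any risk bound for an ideally tuned level to $\tilde t$. We record three such bounds, writing $r=r(\Sigma)$.

**Corollary 6 (Rates without distributional parameters).** *In the setting of Theorem 5, with $\Sigma\neq0$:*

*(a) If $\mathbb E\|Z\|_2^2ZZ^\top\preceq V$, then $\|L(\tilde t)\|_{L_p}\lesssim\sqrt{\|V\|(p+\log r(V))/n}$.*

*(b) If $\kappa_4<\infty$, then $\|L(\tilde t)\|_{L_p}\lesssim\kappa_4^2\|\Sigma\|\sqrt{r(p+\log r)/n}$.*

*(c) If $\kappa_a<\infty$ for some $a>4$, then the rule with $p=1$ satisfies $\mathbb EL(\tilde t)\le C(a,\kappa_a)\|\Sigma\|\sqrt{r/n}$.*

Part (b) closes the $\sqrt r$ gap in (1) up to $\sqrt{\log r}$, and part (c) gives the sharp effective-rank rate.

Part (a) gives a comparison under exactly the assumptions of [9]. Since $p+\log r(V)\le p\,r(V)$, it yields $\|L(\tilde t)\|_{L_p}\lesssim\sqrt{p\,\mathbb E\|Z\|_2^4/n}$. With $p=\max\{1,\log(1/\delta)\}$, the whole error of our estimator is thus at most a universal multiple of the remainder $\Delta_n$, with probability at least $1-\delta$.

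## 3 Stress Tests

This section tests selectors on explicit distributions. The results are proved, and no simulations are used.

### 3.1 Selector quality of QTES

**Proposition 7.** *Run QTES with a fixed $\delta$ and its default dyadic grid, and let $n=4d^2\to\infty$. There are distributions with $\Sigma=(1+o(1))I_d$ and $\kappa_4^4\le6$ such that, with probability tending to one,*
$$
\|\hat\Sigma^{\rm raw}(\hat\gamma_{\rm QTES})-\Sigma\|\gtrsim\frac{d}{\sqrt{n\log n}},\qquad
\min_{\gamma\in\mathcal G}\|\hat\Sigma^{\rm raw}(\gamma)-\Sigma\|\lesssim\sqrt{\frac dn}.
$$

A sharper analysis of QTES therefore cannot give Corollary 4 or the rates above.

### 3.2 Limits of oracle approximation

**Theorem 8.** *In both statements, $\hat t$ is an arbitrary, possibly randomized, rule.*

*(a) Fix $c<(3+\sqrt5)/2$ and $C'>0$. For all large $n$, $d=2\lfloor\sqrt n\rfloor$ and every $\hat t$, some finitely supported $P$ satisfies*
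$$
\mathbb P\Big(L(\hat t)>c\min_tL(t)+C'\sigma\frac{(\log n)^{1/5}}{\sqrt n}\Big)\ge\frac13.
$$

*(b) Fix a sufficiently small $\delta>0$. For all large $n$, $d=1$ and every $\hat t$, some $P$ with $0<\sigma<\infty$ satisfies*
$$
\mathbb P\Big(\min_tL(t)=0\ \text{ and }\ L(\hat t)\ge\frac\sigma2\sqrt{\frac{\log(1/\delta)}n}\Big)>\delta.
$$

## 4 Discussion and conclusion

Up to a universal factor in risk, not knowing the best clipping level costs nothing, whatever the distribution. The selected level can also be applied to the sample that chose it.

Two gaps remain in the hindsight inequality. We locate its optimal leading constant only within $[(3+\sqrt5)/2,\,3]$, and we do not know whether its $\log\log n$ term is needed. That term is also present in (1), and it is absent from (5).

Our guarantees are relative to the clipped family. In Corollary 6(b) the confidence parameter multiplies $r$, whereas for the direct estimators of [1, 16] it is added to $r$. Finally, the constant that our proof gives in (5) is large, and we have not studied empirical performance.

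## References

[1] P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.* 28, 2026. Numbering follows arXiv:2205.08494.

[2] P. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.* 36, 2008.

[3] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

[4] P. Boileau, N. Hejazi, M. van der Laan and S. Dudoit. Cross-validated loss-based covariance matrix estimator selection in high dimensions. arXiv:2102.09715.

[5] A. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.

[6] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[7] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.

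[8] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 2011.

[9] E. He and Z. Yan. Cross-fitted clipped covariance estimation with a data-driven tail-energy criterion. *Trans. Mach. Learn. Res.*, 2026. arXiv:2602.14020.

[10] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[11] Y. Ke, S. Minsker, Z. Ren, Q. Sun and W.-X. Zhou. User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* 34, 2019.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[13] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

[14] S. Mendelson and N. Zhivotovskiy. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48, 2020.

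[15] S. Minsker and X. Wei. Estimation of the covariance structure of heavy-tailed distributions. *NeurIPS*, 2017. arXiv:1708.00502.

[16] R. Oliveira and Z. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.

[17] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[20] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.

[21] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

## Appendix A. Proofs of the Probe and Calibration Ingredients

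### A.1 Proof of Lemma 1

(a) Let $T_k:=\max_{i\in J_k}\|Z_i\|_2^2$. Replacing $t$ by $\min\{t,T_k\}$ does not change $D_k(s,t)$, so assume $s<t\le T_k$. Choose $h\in q^{\mathbb Z}$ with $h\le t-s<qh$. Each function $u\mapsto\min\{\|Z_i\|_2^2,u\}$ is nondecreasing and concave. Hence
$$
D_k(s,s+h)\preceq D_k(s,t)\preceq qD_k(s,s+h),\qquad
D_k(s',s'+h)\preceq D_k(s,s+h)\quad(s'\ge s). \tag{6}
$$

We have $h/n\le\|D_k(s,s+h)\|\le h$. The lower bound comes from the largest training observation, since $s+h\le T_k$. So for some $0\le j\le j_{\max}$, the number $\lambda=q^{-j}h$ satisfies
$$\lambda\le\|D_k(s,s+h)\|\le q\lambda.$$
By concavity again, $\|D_k(0,h)\|\ge\lambda$. The probe indexed by $(k,h,j)$ therefore exists, and its position $s'$ is at least $s$. Now (6) gives
$$v^\top D_k(s,t)v\ge v^\top D_k(s',s'+h)v\ge\lambda\ge q^{-2}\|D_k(s,t)\|.$$

(b) Each index lies in $K-1$ training folds, so $\sum_kD_k(s,t)=(K-1)D(s,t)$. Some $k$ therefore has $\|D_k(s,t)\|\ge\frac{K-1}K\|D(s,t)\|$. Apply (a) to this fold and use $D(s,t)\succeq D_k(s,t)$. ∎

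### A.2 Proof of Theorem 2

Write $e_k(v):=\hat\mu_k(v)-v^\top\Sigma v$. We start with the usual median-of-means argument (see [7]). Let $v$ be a unit vector determined by the observations in $J_k$, and condition on them. Each block mean deviates from $v^\top\Sigma v$ by more than $y$ with probability at most $\omega/y$. If $|e_k(v)|>y$, more than half of the blocks do so. A union bound over at most $2^m$ sets of blocks gives
$$
\mathbb P\big(|e_k(v)|>y\mid (Z_i)_{i\in J_k}\big)\le(4\omega/y)^{m/2},\qquad y>0. \tag{7}
$$

If $\hat S(\Sigma)>y$, some probe has $\lambda>y$ and $|e_k(v)|>y+\eta\lambda$. List the scales exceeding $y$ in increasing order, indexed by $l\ge0$. The $l$-th is at least $q^ly$. Since $m\ge2$,
$$
\mathbb P(\hat S(\Sigma)>y)\le K(j_{\max}+1)\Big(\frac{4\omega}y\Big)^{m/2}\sum_{l\ge0}\frac1{1+\eta q^l}
\le\frac{2K(j_{\max}+1)}{\eta^2}\Big(\frac{4\omega}y\Big)^{m/2}.
$$
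For $y=11\omega$ this is at most $\delta$, by (3) and $11/4>e$. If $\omega=0$, let $y\downarrow0$ instead. Finally, $\hat S$ is 1-Lipschitz in the operator norm, so $\hat S(A)\le\|A-\Sigma\|+\hat S(\Sigma)$. ∎

## Appendix B. Auxiliary Results and Proofs

### B.1 A minimum-distance template

**Lemma 9.** *Let $\mathcal A$ be a family of symmetric matrices, possibly depending on the data, and let $c_0>0$. Suppose that any two distinct members $A,A'$ have a probe with*
$$c_0\|A-A'\|\le\lambda\le|v^\top(A-A')v|.$$
*Put $\alpha:=2/(c_0(1-2\eta))$. On the event of Theorem 2, any minimizer $\hat A$ of $\hat S$ over $\mathcal A$ satisfies*
$$\|\hat A-\Sigma\|\le(1+\alpha)\inf_{A\in\mathcal A}\|A-\Sigma\|+11\alpha\omega.$$

*Proof.* Take $A\ne\hat A$ and the probe for this pair. One of $v^\top Av$ and $v^\top\hat Av$ is at distance at least $\lambda/2$ from $\hat\mu_k(v)$. Thus
$$(\tfrac12-\eta)\lambda\le\max\{\hat S(A),\hat S(\hat A)\}=\hat S(A)\le\|A-\Sigma\|+11\omega.$$
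It follows that $\|\hat A-A\|\le\alpha(\|A-\Sigma\|+11\omega)$. The triangle inequality finishes the proof. ∎

### B.2 Charging validation errors to the oracle

The next lemma shows that the risk of any fixed level controls underestimation in all directions at once.

**Lemma 10.** *Use the parameters of Theorem 5. Fix $t\ge0$, and put*
$$R:=\|L(t)\|_{L_p},\qquad W:=\max_k\sup_{\|v\|_2=1}(-e_k(v))_+.$$
*Then $\|W\|_{L_p}\lesssim R$ and $\omega\lesssim R$.*

*Proof.* Let $\Sigma_t:=\mathbb EX_1(t)$. Jensen's inequality gives $\|\Sigma-\Sigma_t\|\le R$, so $\|\hat\Sigma(t)-\Sigma_t\|$ has $L_p$ norm at most $2R$. For a block $B$, put $\Xi_B:=b^{-1}\sum_{i\in B}(X_i(t)-\Sigma_t)$. Define
$$H:=\max_F\frac1m\Big\|\sum_{B\in F}\Xi_B\Big\|,$$
where $F$ ranges over the at most $2^{m+1}$ collections of blocks lying in a single fold.

For each $F$, the matrix $m^{-1}\sum_{B\in F}\Xi_B$ is $n/(mb)$ times the conditional expectation of $\hat\Sigma(t)-\Sigma_t$ given the observations in those blocks. Since $n/(mb)\le4$, its operator norm has $L_p$ norm at most $8R$. Bounding a maximum of $p$-th powers by their sum, and using $m+1\le7p$, we obtain
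$$\|H\|_{L_p}\le2^{(m+1)/p}\,8R\le2^{10}R.$$

Fix $k$ and a unit vector $v$. More than $m/2$ block means of $\langle Z_i,v\rangle^2$ are at most $\hat\mu_k(v)$. Average over these blocks and use $\langle Z_i,v\rangle^2\ge v^\top X_i(t)v$. This gives $\hat\mu_k(v)\ge v^\top\Sigma_tv-2H$. Hence $W\le R+2H$.

For $\omega$, note that $v^\top\Xi_Bv$ is centered. Summing over the blocks of one fold,
$$\mathbb E|v^\top\Xi_Bv|=\frac2m\,\mathbb E\sum_{B'}(v^\top\Xi_{B'}v)_+\le2\,\mathbb EH.$$
The removed part $\langle Z_i,v\rangle^2-v^\top X_i(t)v$ is nonnegative with mean at most $R$, so its block mean has mean absolute deviation at most $2R$. Therefore $\omega\le2\mathbb EH+2R\lesssim R$. ∎

## Appendix C. Proofs of the Main-Text Results

### C.1 Proofs of Theorem 3 and Corollary 4

By Lemma 1(b), Lemma 9 applies to $\{\hat\Sigma(t):t\ge0\}$ with $c_0=(K-1)/(Kq^2)$. Since $K/(K-1)\le1+\eta$ and $\eta\le1/16$,
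$$\alpha\le\frac{2(1+\eta)^3}{1-2\eta}\le2+12\eta\le2+\varepsilon\le3.$$
This proves (4). The bound on $\omega$ follows from $b\ge n/(2Km)$, $K\le18/\varepsilon$ and $m\lesssim\log(\log n/(\varepsilon\delta))$.

For Corollary 4, both radii $\tau_k(\gamma)$ are nonincreasing in $\gamma$, and $J_1=I_2$, $J_2=I_1$. Up to sign, the difference of two candidates is therefore a sum $D_1(s_1,t_1)+D_2(s_2,t_2)$ of positive semidefinite matrices. Apply Lemma 1(a) to the summand with the larger norm. Lemma 9 then holds with $c_0=1/(2q^2)$, which gives $\alpha=4.9$. ∎

### C.2 Proof of Theorem 5

Fix a deterministic $t\ge0$, and let $R$ and $W$ be as in Lemma 10. Directly from the definitions,
$$\hat U(t)\le L(t)+W. \tag{8}$$

*Step 1: overestimation along probes anchored at $t$.* For each fold $k$ and each $l\in\mathbb Z$ for which $\|D_k(t,u)\|=2^l$ has a solution $u>t$, let $u_{k,l}$ be the smallest solution. Let $(k,v_{k,l},\lambda_{k,l})$ be the probe that Lemma 1(a) assigns to $(t,u_{k,l})$. It depends only on the observations in $J_k$, and $\frac{16}{25}2^l\le\lambda_{k,l}\le2^l$. Put
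$$G:=\sup\{\lambda_{k,l}:\ e_k(v_{k,l})>\lambda_{k,l}/4\},\qquad\sup\emptyset:=0.$$
By (7) and $m\ge4p$, for $y>25\omega$,
$$\mathbb P(G>y)\le2\sum_{l:\,2^l>y}\Big(\frac{25\omega}{2^l}\Big)^{m/2}\le4\Big(\frac{25\omega}y\Big)^{2p}.$$
Integration gives $\mathbb EG^p\le5(25\omega)^p$. By Lemma 10, $\|G\|_{L_p}\lesssim R$.

*Step 2: the score at $t$.* Let $u>t$ with $D(t,u)\ne0$. Choose $k$ with $\|D_k(t,u)\|\ge\|D(t,u)\|/2$, and $l$ with $2^l\le\|D_k(t,u)\|<2^{l+1}$. By continuity, $u_{k,l}$ exists and is at most $u$. Its probe $(k,v,\lambda)$ satisfies
$$\tfrac4{25}\|D(t,u)\|\le\lambda\le v^\top D(t,u)v.$$
Either $\lambda\le G$, or $e_k(v)\le\lambda/4$. In the second case,
$$v^\top\hat\Sigma(u)v-\hat\mu_k(v)-\lambda/4\ge\lambda/2-L(t),$$
so $\lambda\le2\hat U(u)+2L(t)$. In both cases $\|D(t,u)\|\le13(\hat U(u)+L(t)+G)$. Together with (8), this gives
$$\tilde S(t)\le L(t)+W+G.$$

*Step 3: comparison.* For any $s\le u$, the definition of $\tilde S$ gives
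$$\|D(s,u)\|\le13(\tilde S(s)+\hat U(u))\le13(\tilde S(s)+\tilde S(u)).$$
Apply this to $t$ and $\tilde t$, taken in increasing order, and use $\tilde S(\tilde t)\le\tilde S(t)$. Then
$$L(\tilde t)\le L(t)+26\,(L(t)+W+G).$$
Take $L_p$ norms, and then the infimum over $t$. ∎

### C.3 Proof of Corollary 6

By Theorem 5, it suffices to exhibit one good deterministic level in each case.

(a) We use the intrinsic-dimension Bernstein inequality of Minsker [13], in the form of [17, Theorem 7.7.1]. Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le t$ and $\sum_i\mathbb EY_i^2\preceq V'$. Then, for $y\ge\|V'\|^{1/2}+t/3$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge y\Big)\le8\,r(V')\exp\Big(-\frac{y^2/2}{\|V'\|+ty/3}\Big).$$
Apply it with $Y_i=X_i(t)-\Sigma_t$ and $V'=nV$. For the bias, the inequality $(1-t/x)_+\le x/(4t)$ gives
$$0\preceq\Sigma-\Sigma_t\preceq V/(4t). \tag{9}$$
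With $\ell=p+\log r(V)$, integrating the tail yields
$$\|L(t)\|_{L_p}\lesssim\sqrt{\|V\|\ell/n}+t\ell/n+\|V\|/t.$$
Choose $t=\sqrt{n\|V\|/\ell}$.

(b) By Cauchy–Schwarz in each coordinate, $\mathbb E\|Z\|_2^2\langle Z,v\rangle^2\le\kappa_4^4\operatorname{tr}(\Sigma)\,v^\top\Sigma v$. Take $V=\kappa_4^4\operatorname{tr}(\Sigma)\Sigma$ in (a).

(c) Constants in this part depend on $a$ and $\kappa_a$. We use the following special case of [1, Theorem 2]. Let $Y$ be centered with covariance $\Sigma'$ and satisfy $L_a$–$L_2$ equivalence for some $a>4$. If $\|Y\|_2^2\le\sqrt{n\operatorname{tr}(\Sigma')\|\Sigma'\|}$ and $n\ge Cr(\Sigma')$, then independent copies satisfy
$$\mathbb E\Big\|\frac1n\sum_iY_iY_i^\top-\Sigma'\Big\|\le C\|\Sigma'\|\sqrt{r(\Sigma')/n}.$$

If $n$ is at most a constant multiple of $r$, the level $t=0$ suffices. Otherwise take $t=\frac12\|\Sigma\|\sqrt{nr}$, which is at least $\operatorname{tr}\Sigma$. With probability $1/2$, let $Y_i$ be $\min\{\|Z_i\|_2,\sqrt t\}\theta_i$ times a random sign. Otherwise let $Y_i=\sum_j\pm\sqrt{s_j}\,w_j$ with independent signs, where $(s_j,w_j)$ are the eigenpairs of $\Sigma$.

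Then $\Sigma'=(\Sigma_t+\Sigma)/2$ lies between $\Sigma/2$ and $\Sigma$. Khintchine's inequality gives the norm equivalence, and $\|Y_i\|_2^2\le t\le\sqrt{n\operatorname{tr}(\Sigma')\|\Sigma'\|}$. So the cited bound applies. Given the $Z_i$, the conditional mean of $\frac1n\sum_iY_iY_i^\top-\Sigma'$ is $(\hat\Sigma(t)-\Sigma_t)/2$. Jensen's inequality therefore gives $\mathbb E\|\hat\Sigma(t)-\Sigma_t\|\lesssim\|\Sigma\|\sqrt{r/n}$. By (9), with $V$ from (b), the bias obeys the same bound. ∎

### C.4 Proof of Proposition 7

We recall what is needed from [9]. The grid runs from $\gamma=0.3$ down to a value below $4/n$ and has $O(\log n)$ points. The QTES score is $\overline\Psi(\gamma)+\hat b(\gamma)$.

The term $\hat b$ averages, over the two folds, the 85% quantile of $O(\log\log n)$ block means of $(\|Z_i\|_2^2-\tau_k(\gamma)^2)_+$, $i\in I_k$. The term $\overline\Psi$ is nonnegative. For large $n$ it is at most the maximum over $k$ and $\gamma$ of
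$$C\Big(\sqrt{\|Q_k\|\log n/n}+\tau_k^2\log n/n\Big),\qquad Q_k:=\frac2n\sum_{(i,i')}\big(X_i(\tau_k^2)-X_{i'}(\tau_k^2)\big)^2,$$
where the sum runs over a pairing of $I_k$.

Let $N=A\log n$ for a constant $A\ge1$, and let $H=\sqrt{n/N}$. Take $Z=\rho\,\xi$, where $\xi$ is uniform on $\{-1,1\}^d$. Independently, $\rho^2=H$ with probability $N/n$, in which case we call the observation large, and $\rho=1$ otherwise. Then $\mathbb E\rho^4\le2$, so $\kappa_4^4\le6$. Also $\|\Sigma-I_d\|\le\sqrt{N/n}$.

The expected number of large observations in a block is at least of order $\log n/\log\log n$. Chernoff bounds and a union bound show that, with probability tending to one:

- each fold contains between $2$ and $N$ large observations;
- every block, for every $\gamma$, contains a fraction at least $N/(2n)$ of large observations.

On this event, $\|Q_k\|\le\frac2n\sum_{i\in I_k}\|Z_i\|_2^4\le3d^2$ and $\tau_k^2\in\{d,Hd\}$. Hence $\overline\Psi\le C_0d\sqrt{\log n/n}$, with $C_0$ independent of $A$.

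At the smallest $\gamma$, both squared radii equal $Hd$ and $\hat b=0$. If either squared radius equals $d$, then
$$\hat b\ge\frac12(H-1)d\,\frac N{2n}\ge\frac d8\sqrt{\frac Nn}.$$
For $A>64C_0^2$, QTES therefore clips nothing and returns the sample covariance.

The grid point $\gamma=0.3$ gives $\hat\Sigma(d)=\frac1n\sum_i\xi_i\xi_i^\top$. This matrix is within $C\sqrt{d/n}$ of $I_d$ with probability tending to one [19, Theorem 5.39], so $L(d)\lesssim\sqrt{d/n}$. For a large observation $i$, the sample covariance dominates $\hat\Sigma(d)+(H-1)\xi_i\xi_i^\top/n$. Its error is thus at least $(H-1)d/n-L(d)\gtrsim d/\sqrt{n\log n}$. ∎

### C.5 Proof of Theorem 8

(a) We use two priors $\mathsf A$ and $\mathsf B$ on $P$, as in the method of fuzzy hypotheses [18]. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1=(3+\sqrt5)/2$. Fix a small $\zeta\in(0,1)$. Put $d_0=\lfloor\sqrt n\rfloor$, $\ell=\log d_0$, and
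$$
\Lambda_3=\tfrac12\log\ell,\quad\Lambda_2=\Lambda_3^{1/2},\quad\Lambda_1=\Lambda_3^{1/4},\qquad\nu_i=\ell e^{-\Lambda_i},
$$
$$
u_1=\varphi^2\Lambda_1/\ell,\qquad u_2=\varphi^2\Lambda_2/\ell,\qquad u_3=\ell^{-1/2}.
$$
Then $u_1\ll u_2\ll u_3$. Both $u_1\nu_1$ and $u_2\nu_2$ tend to zero, while $u_3\nu_3=1$.

For fixed $x>0$, Stirling's formula gives $\mathbb P(\mathrm{Poi}(\nu_i)\ge x\ell/\Lambda_i)=d_0^{-x+o(1)}$. Consequently,
$$
\text{the maximum of }d_0^{1-o(1)}\text{ independent }\mathrm{Poi}(\nu_i)\text{ variables is }(1+o_{\mathbb P}(1))\,\ell/\Lambda_i. \tag{10}
$$

*Step 1: matching moments.* Let $M=\lceil\ell/\sqrt{\log\ell}\rceil$ and $x_j=1-\zeta j/M$ for $0\le j\le M$. Lagrange interpolation gives $f(0)=\sum_jc_jf(x_j)$ for all polynomials of degree at most $M$, with
$$\sum_j|c_j|\le\sum_j\frac{(M/\zeta)^M}{j!\,(M-j)!}\le(2e/\zeta)^M=d_0^{o(1)}.$$
Let $\pi_{\mathsf A}$ and $\pi_{\mathsf B}$ be the normalized positive and negative parts of the signed measure $\delta_0-\sum_jc_j\delta_{x_j}$. These laws on $[0,1]$ share their first $M$ moments. Moreover, $\pi_{\mathsf A}(\{0\})=d_0^{-o(1)}$, and $\pi_{\mathsf B}$ is supported on $[1-\zeta,1]$.

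*Step 2: the priors.* Say that coordinate $j$ has intensity $\nu$ at level $i$ if $P$ puts mass $\nu/(2n)$ on each of $\pm\sqrt{nu_i}\,\mathbf e_j$, where $\mathbf e_j$ is the $j$-th basis vector. All remaining mass is at $0$. Divide the coordinates into two groups of size $d_0$.

- In group I, coordinate $j$ has intensity $\nu_1$ at level 1 and $h_j\nu_3$ at level 3. The $h_j$ are independent, with law $\pi_{\mathsf A}$ under $\mathsf A$ and $\pi_{\mathsf B}$ under $\mathsf B$.
- In group II, each coordinate has intensity $\nu_2$ at level 2 and $\nu_3$ at level 3. Under $\mathsf B$ only, one uniformly chosen *special* coordinate has intensities $(1-\zeta)\ell/\Lambda_2$ and $\varphi\nu_3$ instead.

Let $N_{ji}$ count the observations in coordinate $j$ at level $i$. These counts are sufficient. All matrices involved are diagonal, and
$$\hat\Sigma(t)_{jj}=\sum_i\min\{t/n,u_i\}N_{ji}.$$

The total variation distance between $\mathrm{Bin}(n,x)$ and $\mathrm{Poi}(nx)$ is at most $x$ [5]. Here $P(Z\ne0)=O(d_0\ell/n)\to0$. At a cost $o(1)$ in probability, we may therefore treat the counts as independent Poisson variables given $P$, with the intensities as means.

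Also $\sigma^2\le nu_3\|\Sigma\|$ and $\|\Sigma\|=O(1)$. So $\sigma/\sqrt n=O((\log n)^{-1/4})$, and the remainder in the statement is $o(1)$.

*Step 3: the priors are indistinguishable.* For group I, expand $e^{-x}x^y/y!$ in powers of $x=h_j\nu_3$. Terms of degree at most $M$ have the same mean under both priors. The total variation distance for the whole group is therefore at most
$$d_0\sum_{s>M}\frac{(2\nu_3)^s}{s!}\le\exp\Big(\ell-\big(\tfrac12-o(1)\big)\ell\sqrt{\log\ell}\Big)\to0.$$

For group II, the likelihood ratio is $d_0^{-1}\sum_j\mathcal L_j$, where $\mathcal L_j$ compares the special and ordinary laws of coordinate $j$. Under the special law,
$$\log\mathcal L_j=N_{j2}\log\frac{(1-\zeta)e^{\Lambda_2}}{\Lambda_2}+o_{\mathbb P}(\ell)=(1-\zeta+o_{\mathbb P}(1))\,\ell.$$
Hence, under $\mathsf A$, the truncated ratio $\mathcal L_j\mathbf 1\{\mathcal L_j\le d_0^{1-\zeta/2}\}$ has mean tending to $1$ and second moment at most $d_0^{1-\zeta/2}$. The discarded part has mean tending to $0$. The average likelihood ratio thus tends to $1$ in $L_1$.

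The groups are independent, so the two laws of the data are at total variation distance $o(1)$. Uniformly over all rules,
$$\mathbb P_{\mathsf A}(\hat t\ge nu_1)+\mathbb P_{\mathsf B}(\hat t<nu_1)\ge1-o(1). \tag{11}$$

*Step 4: the losses.* Under $\mathsf A$, $\min_tL(t)\le L(0)=1+o(1)$. With probability tending to one, $d_0^{1-o(1)}$ coordinates of group I have $h_j=0$, and these have $\Sigma_{jj}=o(1)$. By (10), one of them has $u_1N_{j1}=\varphi^2-o_{\mathbb P}(1)$. So
$$\inf_{t\ge nu_1}L(t)\ge\varphi^2-o_{\mathbb P}(1).$$

Under $\mathsf B$, consider $t=nu_2$. By (10), all non-special entries of $\hat\Sigma(t)$ lie in $[0,\varphi^2+o_{\mathbb P}(1)]$; level 3 contributes only $O_{\mathbb P}(\Lambda_2/\Lambda_3)$. Their targets lie in $[1-\zeta,1+o(1)]$. The special entry is $(1-\zeta)\varphi^2+o_{\mathbb P}(1)$, and its target is $(1-\zeta)\varphi^2+\varphi=\varphi^3-\zeta\varphi^2$. For $t\le nu_1$, the special entry is $O_{\mathbb P}(\Lambda_1/\Lambda_2)$. Hence
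$$\min_tL(t)\le\varphi+\zeta+o_{\mathbb P}(1),\qquad\inf_{t\le nu_1}L(t)\ge\varphi^3-\zeta\varphi^2-o_{\mathbb P}(1).$$

Choose $\zeta$ so that $\varphi^3-\zeta\varphi^2>c(\varphi+\zeta)$. By (11), the event in the statement has probability at least $1/2-o(1)$ under one of the priors. The same then holds under some $P$ in its support.

(b) Put $x=\sqrt{\log(1/\delta)}$ and $a=x/(2\sqrt n)$. Let $Z$ be symmetric, with $Z^2$ Bernoulli of mean $1/2$ or $1/2+a$. In both cases $0<\sigma\le1/2$.

Let $E$ be the event $\frac1n\sum_iZ_i^2\ge1/2+a$. On $E$, the path passes through both targets, so $\min_tL(t)=0$ under both laws. On $E$, the second likelihood is also at least the first. Any output is at distance at least $a/2$ from one of the targets. The two probabilities of $E\cap\{L(\hat t)\ge a/2\}$ therefore sum to at least the probability of $E$ under the first law. By the central limit theorem, this tends to the standard normal tail at $x$, which exceeds $2e^{-x^2}=2\delta$ for small $\delta$. ∎

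## Appendix D. Extension to an Unknown Mean

Suppose $Y_1,\dots,Y_{2n}$ are i.i.d. with unknown mean and covariance $\Sigma$. The vectors $Z_i=(Y_{2i}-Y_{2i-1})/\sqrt2$ are i.i.d. and centered, with covariance $\Sigma$. The results of Section 2 apply to them, with the clipped estimators built from these differences as the benchmark. Expanding the fourth moment gives
$$\operatorname{Var}(\langle Z,v\rangle^2)=\tfrac12\operatorname{Var}(\langle Y-\mathbb EY,v\rangle^2)+(v^\top\Sigma v)^2.$$
The remainder in (4) therefore remains free of the dimension and of the effective rank.
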